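# The smallest first-order suboptimality bound for separable chance constraints at almost every risk threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study non-convex programs with $N$ separable chance constraints, given $M$ i.i.d. samples and a continuous distribution for each constraint. The sample quantile method of Vinod and Di Cairano returns a feasible decision and a suboptimality bound with confidence $1-\beta$. To first order, its bound scales as $\sqrt{\ln(N/\beta)/M}$, and exact binomial quantiles do not remove the logarithm. We give a method with the same two finite-sample guarantees. For $\beta\le1/3$, its bound is at most $\Gamma/\sqrt M$ to first order, up to an arbitrarily small user-chosen slack. The constant $\Gamma$ involves only the constraints to which the optimal value is sensitive, and their correlations. We also prove that no method attains a smaller constant uniformly near the given distribution. The results on $\Gamma$ require global solutions of our approximations and an optimal value that is differentiable in the risk thresholds. For every program, differentiability holds at almost every threshold vector with a finite optimal value.**

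## I. Introduction

A chance constraint requires an uncertain inequality to hold with a prescribed probability [1]. When the distribution is known only through samples, a user needs a decision that is feasible with high confidence, and a certificate of how much cost was given up to obtain it. We consider programs with many separable chance constraints and no convexity. *For almost every choice of risk thresholds, we determine the smallest first-order size of such a certificate, and approach it with a method that is safe at finite sample sizes.*

Sample-based approaches fall broadly into two groups, which we call *concentration-based* and *calibration-based*.

Concentration-based approaches fix their margins from a distribution-free inequality. Sample approximation [2] and sampling-and-discarding [3] are examples. Recent scenario theory certifies several risks at once, using one dataset per criterion [4]. The closest work to ours is by Vinod and Di Cairano [5]. They bracket each unknown quantile by two sample quantiles, and solve one tightened and one relaxed program. Their Theorem 1 gives feasibility and a suboptimality bound, using the margin $\sqrt{\ln(N/\beta)/(2M)}$ for every constraint. Exact binomial brackets [6] sharpen this margin, and conformal calibration gives related guarantees [7]. Binomial brackets combined with Boole's inequality give the tightest finite-sample version of [5, Thm. 1] that we know of. That version still pays for all $N$ constraints, including irrelevant and duplicated ones.

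Calibration-based approaches adapt the margins to the data. In [8], one batch of samples shapes an uncertainty set and another sizes it. In [9], [10], candidates along a solution path are validated, and optimality is measured against that path. In [11], the active set and the correlations of a smooth program are estimated, and the confidence level is reached asymptotically. To our knowledge, none of these gives a suboptimality certificate that is optimal among all methods.

The main contribution of this paper is to replace the box of quantile brackets by a *simplex* fitted to the instance. Assume i.i.d. samples and continuous distributions.

- Theorem 1 retains both finite-sample guarantees of [5, Thm. 1].
- Theorem 2 bounds the certificate non-asymptotically when $\beta\le1/3$ and the optimal value is differentiable in the thresholds. Its leading constant $\Gamma$ has no dependence on the total number of constraints.
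- Theorem 3 shows, under the same differentiability, that $\Gamma$ is the local minimax constant among all methods, even those that provide no certificate.

In some instances, the gain over binomial brackets is a factor of order $\ln N$ in the sample size. In others, it approaches a factor of four over even the best box chosen with knowledge of the sensitivities and correlations.

Several ingredients are borrowed. The pilot batch follows [8]. Reserving some confidence for preliminary estimates follows [12], [13]. Aggregating constraints by multipliers to obtain a lower bound is the idea of surrogate and Lagrangian relaxation [14], [15]. Our Gaussian comparison uses the smooth maximum of [16]. Relative-error comparisons of this kind are known [17], and we prove one only because we need explicit constants. The lower bound uses the Hájek–Le Cam averaging argument [18], applied to stochastic optimization in [19].

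## II. Preliminaries & Problem statement

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\|A\|_{\max}=\max_{i,l}|A_{il}|$. A standard normal variable exceeds $t_p$ with probability $p$. The letter $C$ denotes absolute constants. All functions and decision rules are taken to be measurable.

### A. Distribution and quantile functions

For a random variable with a continuous distribution function $\Phi$, let $Q(p)=\inf\{x\in\mathbb R:\Phi(x)\ge p\}$. Let $\hat\Phi^k$ and $\hat Q^k$ be the sample versions from $k$ i.i.d. samples. Thus $\hat Q^k(p)=-\infty$ for $p\le0$, and $\hat Q^k(p)=\infty$ for $p>1$. We use three standard facts.

**Lemma 1** ([18, Ch. 21]). *$\Phi(x)\ge p$ if and only if $x\ge Q(p)$, and likewise for $\hat\Phi^k,\hat Q^k$. Almost surely, the samples are distinct and each sampled value $x$ satisfies $Q(\Phi(x))=x$. In particular, $p\le\hat\Phi^k(\hat Q^k(p))<p+1/k$ for $p\in(0,1]$.*

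**Lemma 2** (Dvoretzky–Kiefer–Wolfowitz–Massart [20]). *$\mathbb P\{\sup_x|\hat\Phi^k(x)-\Phi(x)|>\varepsilon\}\le2e^{-2k\varepsilon^2}$.*

**Lemma 3** (Gaussian isoperimetry [21]). *Let $F$ be a $\frac12$-Lipschitz function of a standard Gaussian vector, with $\mathbb P\{F>0\}\le p\le\frac12$. For $\eta\ge0$, $\mathbb P\{F>\eta\}$ is at most the standard normal tail at $t_p+2\eta$, and hence at most $pe^{-\eta}$.*

The last step holds because the normal hazard rate exceeds $1/2$ on $[0,\infty)$.

### B. Problem statement

Given real-valued functions $f_i,g_i$, a set $\mathcal Z$, and thresholds $\delta\in(0,1)^N$, consider

$$\min_{z\in\mathcal Z}\ f_0(z)\quad\text{s.t.}\quad\mathbb P\{f_i(z)+g_i(\boldsymbol w)\le0\}\ge\delta_i,\quad i=1,\dots,N.\tag{1}$$

**Assumption 1.** *Each $g_i(\boldsymbol w)$ has a continuous distribution function $\Phi_i$, and $M$ i.i.d. samples of $\boldsymbol w$ are available.*

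The dependence among the $g_i(\boldsymbol w)$ is arbitrary. With $q_i^*=Q_i(\delta_i)$, constraint $i$ reads $f_i(z)+q_i^*\le0$. Define the non-decreasing value function

$$V(u)=\inf\{f_0(z):z\in\mathcal Z,\ \Phi_i(-f_i(z))\ge u_i\ \ \forall i\}.$$

The optimal value of (1) is $V(\delta)$. The next assumption is used only to measure the size of the certificate.

**Assumption 2.** *$V$ is finite near $\delta$ and differentiable at $\delta$.*

We call $\lambda=\nabla V(\delta)\ge0$ the vector of *sensitivities*, and write

$$\Omega(r)=\sup_{\|x\|_\infty\le r}|V(\delta+x)-V(\delta)-\lambda^\top x|=o(r).$$

**Remark 1.** A real function on $\mathbb R^N$ that is non-decreasing in each variable is differentiable almost everywhere [22]. Apply this to $\arctan V$. For every program and distribution, Assumption 2 then holds at almost every $\delta$ with $V(\delta)$ finite. No smoothness of the $f_i$ and no densities are needed.

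Let $Y_i=\mathbb I\{g_i(\boldsymbol w)\le q_i^*\}$, $\Sigma=\operatorname{Cov}(Y)$, $\sigma_i^2=\delta_i(1-\delta_i)$, and $Z\sim\mathcal N(0,\Sigma)$. For a probability of unreliability $\beta\in(0,1)$, set

$$G(\gamma)=\sup_{b\in\mathbb R^N}\mathbb P\{Z\le b,\ \lambda^\top(b-Z)\le\gamma\},\qquad\Gamma=\inf\{\gamma\ge0:G(\gamma)\ge1-\beta\}.\tag{2}$$

Thus $\Gamma$ is the size of the smallest simplex $\{y\ge0:\lambda^\top y\le\gamma\}$ that has a translate of Gaussian mass $1-\beta$. Coordinates with $\lambda_i=0$ drop out of (2), since $b_i$ may be sent to infinity.

**Problem 1.** *Compute from the samples a decision and a suboptimality bound that are both valid with probability $1-\beta$. Make the bound as small as possible, without knowing $\lambda$ or $\Sigma$.*

## III. Sample quantile-based programming with a fitted simplex

We first define an inner and an outer approximation of (1), and then tune their margins. We next bound the gap between them, and show that its leading constant cannot be reduced.

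### A. Approximations of (1)

Let $M\ge16$, and fix a *reserve* $\nu\in(0,\beta/4]$. The first $m=\lfloor M^{3/4}\rfloor$ samples form the pilot batch, and the other $n=M-m\ge M/2$ form the main batch. Superscripts $m,n,M$ indicate the pilot batch, the main batch, and all samples.

We spend $\nu$ on a safeguard made of exact binomial brackets. For $B_i\sim\mathrm{Bin}(M,\delta_i)$, define the integers

$$\bar k_i=\min\{k:\mathbb P\{B_i\ge k\}\le\tfrac{\nu}{2N}\},\qquad\underline k_i=\max\{k:\mathbb P\{B_i<k\}\le\tfrac{\nu}{2N}\}.$$

Set $\bar q_i=\hat Q_i^M(\bar k_i/M)$ and $\underline q_i=\hat Q_i^M(\underline k_i/M)$. By Hoeffding's inequality,

$$\hat Q_i^M(\delta_i-\varepsilon)\le\underline q_i\le\bar q_i\le\hat Q_i^M(\delta_i+\varepsilon)\quad\text{for all }\varepsilon\ge\sqrt{\ln(2N/\nu)/(2M)}.\tag{3}$$

The pilot batch will supply *weights* $v\ge0$ with $\sum_{i=1}^Nv_i=1$, and *margins* $c=(c_0,\dots,c_N)\ge0$. Put

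$$q_i=\min\{\bar q_i,\ \hat Q_i^n(\delta_i+c_i/\sqrt n)\},$$

and consider

$$\text{(Safe)}\qquad J=\inf_{z\in\mathcal Z}f_0(z)\quad\text{s.t.}\quad f_i(z)+q_i\le0\ \ \forall i,$$

$$\text{(Relaxed)}\qquad\kappa=\inf_{z\in\mathcal Z}f_0(z)\quad\text{s.t.}\quad\begin{cases}f_i(z)+\underline q_i\le0\ \ \forall i,\\ \sum_iv_i\hat\Phi_i^n\big(\min\{-f_i(z),q_i\}\big)\ge v^\top\delta-c_0/\sqrt n.\end{cases}$$

(Safe) has the same form as the tightened program in [5]. The last constraint of (Relaxed) lets the sampling errors of different constraints offset each other.

For $x\in\mathbb R^N$, write $x_0=-v^\top x$ and $F_c(x)=\max_{0\le i\le N}(x_i-c_i)$. Let $S_i=\sqrt n\,(\hat\Phi_i^n(q_i^*)-\delta_i)$ for $i=1,\dots,N$. All proofs are in the Appendix.

**Proposition 1.** *Suppose $\underline q\le q^*\le\bar q$ and $F_c(S)<0$. Then every feasible point of (Safe) is feasible for (1), and every feasible point of (1) is feasible for (Relaxed).*

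### B. Tuning the margins

We need a computable upper bound on $\mathbb P\{F_c(S)\ge0\}$. We take the smaller of two. With $\sigma_v=\sum_iv_i\sigma_i$, the first is

$$\mathcal E_1(c)=\exp\Big(\frac{-c_0^2}{2\sigma_v^2+2c_0/(3\sqrt n)}\Big)+\sum_{i=1}^N\mathbb P\{\mathrm{Bin}(n,\delta_i)\ge n\delta_i+\sqrt n\,c_i\}.$$

The second exploits dependence. Let $\hat\Sigma$ be the pilot covariance matrix, normalized by $m$, of the indicators $\hat Y_i=\mathbb I\{g_i(\boldsymbol w)\le\hat Q_i^m(\delta_i)\}$. With $\alpha=n^{1/8}$, define

$$T_c(x)=\frac1\nu\sum_{i=0}^Ne^{\alpha(x_i-c_i)},\qquad\psi_c=\frac{T_c}{1+T_c},\qquad\tau(\theta)=3\sqrt{\frac{\ln(2N^2/\theta)}{2m}}+\frac4m,$$

$$\mathcal E_2(c)=(1+\nu)\exp\big(\alpha^2\tau(\nu)+4\alpha^3/\sqrt n\big)\,\mathbb E\,\psi_c(\hat Z),\qquad\hat Z\sim\mathcal N(0,\hat\Sigma).$$

The expectation is over $\hat Z$ only. We choose $c$ by solving

$$\min_{c\ge0}\ |c|_v:=c_0+\sum_{i=1}^Nv_ic_i\quad\text{s.t.}\quad\min\{\mathcal E_1(c),\mathcal E_2(c)\}\le\beta-2\nu\tag{4}$$

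to within $1/\sqrt n$ of its infimum. Problem (4) is always feasible.

**Proposition 2.** *Under Assumption 1, let $v$ and $c$ be functions of the pilot batch, with $c$ feasible for (4). Then the hypotheses of Proposition 1 hold with probability at least $1-\beta$.*

The weights should estimate $\lambda/\|\lambda\|_1$. Let $\hat V(p)$ be the infimum of $f_0$ over $z\in\mathcal Z$ with $f_i(z)+\hat Q_i^m(p_i)\le0$ for all $i$. With $\mathbf e_i$ the $i$th unit vector, our default is

$$\hat\lambda_i=m^{1/4}\big(\hat V(\delta+m^{-1/4}\mathbf e_i)-\hat V(\delta)\big),\qquad v=\hat\lambda/\|\hat\lambda\|_1.\tag{5}$$

We use uniform weights when (5) is undefined.

### C. Feasible solutions with first-order optimal suboptimality bounds

**Theorem 1.** *Under Assumption 1, let $M\ge16$, $\beta\in(0,1)$ and $\nu\in(0,\beta/4]$. Let $v$ be any weights computed from the pilot batch, and choose $c$ by (4). With probability at least $1-\beta$, both of the following hold.*

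*a) Every feasible point of (Safe) is feasible for (1).*

*b) $\kappa\le V(\delta)$. Hence every feasible point $z^\dagger$ of (Safe) is suboptimal by at most $f_0(z^\dagger)-\kappa$.*

*Moreover, $J$ and $\kappa$ are never worse than the values given by the binomial brackets $\bar q$ and $\underline q$ alone. All $q_i$ are finite once $M\ge\ln(2N/\nu)/\ln(1/\max_i\delta_i)$.*

The next theorem bounds the certificate $J-\kappa$ of a global solution of (Safe).

**Theorem 2.** *In the setting of Theorem 1, let Assumption 2 hold and $\beta\le1/3$. Fix $\theta\in(0,\nu]$, and put $L=\ln(16N/\theta)$ and $r=3\sqrt{L/n}$. Suppose $r<\min_i\min\{\delta_i,1-\delta_i\}$ and $\Omega(r)<\infty$. Then, with probability at least $1-\theta$,*

$$J-\kappa\le\frac{\Gamma+C\|\lambda\|_1\big(\nu/\beta+LM^{-1/8}\big)}{\sqrt n}+3r\epsilon_v+2\Omega(r),\tag{6}$$

*where $\epsilon_v=\big\|\,\|\lambda\|_1v-\lambda\big\|_1$ is the error of the weights.*

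**Corollary 1.** *Fix a program and a distribution satisfying Assumptions 1 and 2. Fix $\beta\le1/3$ and $\nu$, and use the weights (5). With $C$ as in (6), for every $\gamma>\Gamma+C\|\lambda\|_1\nu/\beta$,*

$$\mathbb P\{J-\kappa\le\gamma/\sqrt M\}\to1\quad\text{as }M\to\infty.$$

*If $\Omega(r)=O(r^2)$ and we instead take $\nu=\beta/(4\ln M)$, this holds for every $\gamma>\Gamma$.*

> **Algorithm 1: Sample quantile programming with a fitted simplex**
>
> **Input:** problem (1), $\beta$, $\nu$, and $M$ samples.
> **Output:** a decision and a suboptimality bound.
>
> 1. From all samples, compute $\underline q$ and $\bar q$.
> 2. From the pilot batch, compute $\hat\Sigma$, the weights (5), and the margins (4).
> 3. From the main batch, compute $q$.
> 4. Solve (Safe) for $z^\dagger$ and (Relaxed) for $\kappa$.
> 5. Return $z^\dagger$ and $f_0(z^\dagger)-\kappa$.

### D. A matching lower bound

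For $h\in\mathbb R^N$, let $\mathbb P_{h,M}$ have density proportional to $\exp(h^\top Y/\sqrt M)$ with respect to the true law of $\boldsymbol w$. These perturbations preserve Assumption 1.

A *rule* maps $M$ samples to a decision. It may be randomized, and may be designed with knowledge of the unperturbed law. Draw the samples from $\mathbb P_{h,M}$. Let $\Pi_M(h,\gamma)$ be the probability that the decision is feasible and at most $\gamma/\sqrt M$ suboptimal for (1) under $\mathbb P_{h,M}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*a) For every $\gamma\in[0,\Gamma)$ there is $R<\infty$ such that every sequence of rules satisfies*

$$\limsup_{M\to\infty}\ \inf_{\|h\|_2\le R}\Pi_M(h,\gamma)<1-\beta.$$

*b) Let $\beta\le1/3$, fix $\nu$, and run Algorithm 1 with $f_0(z^\dagger)\le J+1/M$. For every $R$ and every $\gamma>\Gamma+C\|\lambda\|_1\nu/\beta$,*

$$\liminf_{M\to\infty}\ \inf_{\|h\|_2\le R}\Pi_M(h,\gamma)\ge1-\beta.$$

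Since $\nu$ can be arbitrarily small, $\Gamma$ is the exact local minimax constant for $\beta\le1/3$. Part a) concerns the *actual* suboptimality. Certifying the suboptimality therefore costs nothing extra to first order.

### E. Discussion

*1) Comparison with boxes:* Suppose a method brackets $q_i^*$ by the sample quantiles at levels $\delta_i\pm b_i^\pm/\sqrt M$. Under Assumption 2, the oscillation bound (9) shows that $\sqrt M$ times its certificate tends in probability to $\lambda^\top(b^++b^-)$. This limit equals

$$\|\lambda\|_1\sqrt{2\ln(N/\beta)}\ \ \text{for [5]},\qquad2t_{\beta/(2N)}\sum_i\lambda_i\sigma_i\ \ \text{for binomial brackets}.$$

For comparison, let $\lambda\ne0$ and $\sigma=\max_i\sigma_i$. Let $H$ be the Shannon entropy of $v^*=\lambda/\|\lambda\|_1$. In (2), give failure probability $\beta v_i^*/2$ to face $i$ and $\beta/2$ to the remaining face. The Gaussian tail bound and Jensen's inequality yield

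$$\Gamma\le\|\lambda\|_1\sigma\Big(\sqrt{2H+2\ln(2/\beta)}+\sqrt{2\ln(2/\beta)}\Big).$$

If $s$ sensitivities are positive, then $H\le\ln s$. For fixed $s$, $\beta$ and a common threshold, both earlier methods therefore need order $\ln N$ times more samples for the same first-order certificate.

*2) Would a better box suffice?* Take $s$ independent constraints with equal thresholds and equal sensitivities $\lambda_1>0$, and set the other sensitivities to zero. A box of asymptotic confidence $1-\beta$ needs $\mathbb P\{-b^-\le Z\le b^+\}\ge1-\beta$. By log-concavity, the best such box has equal, symmetric sides on these $s$ coordinates. Its constant is $(2+o(1))\,s\lambda_1\sigma_1\sqrt{2\ln s}$ as $s\to\infty$. In contrast,

$$\Gamma\le s\lambda_1\sigma_1\big(t_{\beta/(2s)}+t_{\beta/2}/\sqrt s\big),$$

which is asymptotically half as large.

*3) Limitations:* The remainder $M^{-1/8}$ decays slowly, so $\mathcal E_2$ is useful only for large $M$. The bound $\mathcal E_1$ has no such remainder, and already adapts to the weights. At moderate $M$, the safeguard guarantees parity with binomial brackets at level $\nu$, not at level $\beta$.

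The default weights require $N+1$ pilot solves, and (Relaxed) contains one step-function constraint. Theorem 1 remains valid with inexact weights, with a local solution of (Safe), and with any lower bound on $\kappa$.

## IV. Application: Motion planning with stochastic obstacles

A robot passes $N$ stations and chooses a lateral offset $z_i\in\mathbb R$ at each one. Station $i$ has an obstacle with known center $o_i$ and random radius $\boldsymbol r_i$. The robot may pass on either side, which gives the non-convex program

$$\min_z\ \sum_i|z_i|\quad\text{s.t.}\quad\mathbb P\{|z_i-o_i|\ge\boldsymbol r_i\}\ge0.95\ \ \forall i.$$

Here $V(u)=\sum_i\max\{0,Q_i(u_i)-|o_i|\}$. As in [5], we take $N=600$ and exponential radii of mean $0.025$. Call obstacle $i$ *blocking* if $|o_i|<q_i^*$, and assume $|o_i|\ne q_i^*$ for all $i$. Assumption 2 then holds, with $\lambda_i=0.5$ for blocking obstacles and $\lambda_i=0$ otherwise.

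Table I lists the first-order constants for $\beta=0.01$. They are evaluated from the formulas above, and are not simulation results.

**Table I.** First-order constant of the certificate, divided by $\|\lambda\|_1$.

| Method | One blocking obstacle | All blocking, one shared radius | All blocking, independent radii |
|---|---|---|---|
| Margins of [5] | 4.69 | 4.69 | 4.69 |
| Binomial brackets | 1.88 | 1.88 | 1.88 |
| Best box, given $\lambda$ and $\Sigma$ | 1.12 | 1.12 | 1.88 |
| $\Gamma$ (this paper) | 1.12 | 1.12 | at most 0.94 |

In the first two columns, (2) reduces to an interval, and $\Gamma=2\sigma t_{\beta/2}\|\lambda\|_1$. The last entry gives failure probability $10^{-4}$ to the aggregated face and divides the rest equally.

To first order, the required sample size scales as the square of these constants. It falls by a factor of about 17 to 25 relative to [5], and about 2.8 to 4 relative to binomial brackets.

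## V. Conclusion and Future Work

We strengthened the feasibility and suboptimality theorem for separable chance constraints by fitting a simplex to the sensitivities and correlations of the instance. The guarantees hold at finite sample sizes. When the optimal value is differentiable in the thresholds and $\beta\le1/3$, the certificate approaches the smallest first-order constant available to any method. Open questions include the optimal constant at thresholds where differentiability fails, and a faster remainder in (6).

## Appendix

Throughout, $X=Y-\delta$. This vector is centered, $\|X\|_\infty\le1$, and $\|\Sigma\|_{\max}\le1/4$. The vector $S$ is $n^{-1/2}$ times a sum of $n$ independent copies of $X$.

### 1) Proof of Proposition 1

Since $S_i<c_i$, we have $\hat\Phi_i^n(q_i^*)<\delta_i+c_i/\sqrt n$. Lemma 1 gives $q_i^*<\hat Q_i^n(\delta_i+c_i/\sqrt n)$. Hence $q^*\le q$, which proves the first inclusion.

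If $z$ is feasible for (1), then $\min\{-f_i(z),q_i\}\ge q_i^*\ge\underline q_i$. The sum in (Relaxed) is therefore at least

$$v^\top\delta+v^\top S/\sqrt n>v^\top\delta-c_0/\sqrt n.\qquad\blacksquare$$

### 2) Two auxiliary lemmas

**Lemma 4.** *For $\theta\in(0,1)$, $\|\hat\Sigma-\Sigma\|_{\max}\le\tau(\theta)$ with probability at least $1-\theta$.*

*Proof.* Let $\varepsilon=\sqrt{\ln(2N^2/\theta)/(2m)}$. By Hoeffding's inequality, with probability at least $1-\theta$, all pilot means of $Y_iY_l$ are within $\varepsilon$ of their expectations. This includes $i=l$.

The pilot mean of $\hat Y_i$ is within $1/m$ of $\delta_i$. The events defining $Y_i$ and $\hat Y_i$ are nested, so the pilot mean of $|Y_i-\hat Y_i|$ is at most $\varepsilon+1/m$. Thus the pilot mean of $\hat Y_i\hat Y_l$ is within $3\varepsilon+2/m$ of $\mathbb E Y_iY_l$. Finally, the product of the pilot means of $\hat Y_i$ and $\hat Y_l$ is within $2/m$ of $\delta_i\delta_l$. ∎

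**Lemma 5.** *Fix $v$ and $c$.*

*a) Centered Gaussian vectors $Z',Z''$ whose covariances differ entrywise by at most $\tau$ satisfy $\mathbb E\psi_c(Z')\le e^{\alpha^2\tau}\,\mathbb E\psi_c(Z'')$.*

*b) $\mathbb E\psi_c(S)\le e^{4\alpha^3/\sqrt n}\,\mathbb E\psi_c(Z)$.*

*Proof.* Drop the subscript $c$. Let $\|D^k\psi\|_1$ be the sum of the absolute values of the partial derivatives of order $k$, over ordered index tuples.

Each of $x_0,\dots,x_N$ is a linear form in $x$ whose coefficients have $\ell_1$ norm one. Hence $\|D^kT\|_1\le\alpha^kT$. The $j$th derivative of $T/(1+T)$ in $T$ has modulus $j!/(1+T)^{j+1}$. Faà di Bruno's formula, summed over partitions $\pi$ of $\{1,\dots,k\}$, gives

$$\|D^k\psi\|_1\le\alpha^k\sum_\pi|\pi|!\,\psi^{|\pi|}(1-\psi)\le\alpha^k\psi\sum_\pi(|\pi|-1)!.$$

The second step uses $j\psi^{j-1}(1-\psi)\le1$. Therefore

$$\|D^k\psi\|_1\le C_k\alpha^k\psi,\qquad(C_1,C_2,C_3,C_4)=(1,2,6,26).\tag{7}$$

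a) Take $Z',Z''$ independent, and let $\phi(t)=\mathbb E\psi(\sqrt t\,Z'+\sqrt{1-t}\,Z'')$. Gaussian integration by parts and (7) give $|\phi'|\le\frac12\tau\cdot2\alpha^2\phi$. Integrating $(\ln\phi)'$ over $[0,1]$ proves the claim.

b) Replace the summands $X/\sqrt n$ of $S$, one at a time, by independent copies of $Z/\sqrt n$. At one step, let $W$ be the sum of the other summands, and let $u(x)=\mathbb E\psi(x+W)$. Then $u$ also satisfies (7). In particular, $u(x)\le e^{\alpha\|x\|_\infty}u(0)$.

Put $a=\alpha/\sqrt n\le1$ and $A=\frac1{2n}\sum_{i,l}\Sigma_{il}\,\partial_{il}u(0)$. Taylor's formula gives

$$\mathbb Eu(X/\sqrt n)\le u(0)+A+e\,a^3u(0).$$

Let $\chi(t)=\mathbb Eu(\sqrt{t/n}\,Z)$. The heat equation and (7) give

$$\chi(0)=u(0),\qquad\chi'(0)=A,\qquad|\chi'|\le\tfrac14a^2\chi,\qquad|\chi''|\le\tfrac{26}{64}a^4\chi.$$

Thus $\chi\le e^{1/4}\chi(1)$ on $[0,1]$, and $u(0)+A\le(1+\frac14e^{1/4}a^4)\chi(1)$. Since $e^{1/4}(e+\frac14)<4$,

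$$\mathbb Eu(X/\sqrt n)\le(1+4a^3)\,\mathbb Eu(Z/\sqrt n).$$

Multiplying over the $n$ steps proves b). ∎

### 3) Proof of Proposition 2 and Theorem 1

The count $M\hat\Phi_i^M(q_i^*)$ is $\mathrm{Bin}(M,\delta_i)$. By Lemma 1 and Boole's inequality, $\underline q\le q^*\le\bar q$ fails with probability at most $\nu$. By Lemma 4, $\|\hat\Sigma-\Sigma\|_{\max}\le\tau(\nu)$ fails with probability at most $\nu$.

Condition on a pilot batch for which this covariance bound holds. Then $v$ and $c$ are fixed, and $S$ keeps its distribution. The variable $v^\top X$ has modulus at most one and variance at most $\sigma_v^2$. Boole's and Bernstein's inequalities thus give $\mathbb P\{F_c(S)\ge0\}\le\mathcal E_1(c)$.

If $F_c(x)\ge0$, then $T_c(x)\ge1/\nu$, and so $(1+\nu)\psi_c(x)\ge1$. Lemma 5 then gives $\mathbb P\{F_c(S)\ge0\}\le\mathcal E_2(c)$. The total failure probability is at most $\nu+\nu+(\beta-2\nu)=\beta$. This proves Proposition 2.

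Statements a) and b) of Theorem 1 follow from Proposition 1. The comparison with binomial brackets holds because $q\le\bar q$ and (Relaxed) contains the constraints $f_i(z)+\underline q_i\le0$. Finally, $\bar q_i$ is finite when $\delta_i^M\le\nu/(2N)$. ∎

### 4) Proof of Theorem 2

*Step 1: three events.* Let $\varepsilon=\sqrt{L/(2n)}$. By Lemmas 2 and 4, with probability at least $1-\theta/2$,

$$\max_i\|\hat\Phi_i^M-\Phi_i\|_\infty\le\varepsilon,\qquad\max_i\|\hat\Phi_i^n-\Phi_i\|_\infty\le\varepsilon,\qquad\|\hat\Sigma-\Sigma\|_{\max}\le\tau(\theta/4).\tag{8}$$

By Lemma 1, $\hat\Phi_i^n(x)$ is almost surely the fraction of the $n$ uniform variables $\Phi_i(g_i(\boldsymbol w))$ that are at most $\Phi_i(x)$. Consider the intervals with endpoints in $\{0,1/n,\dots,1\}$ and length at most $3r$. There are at most $(n+1)^2$ of them.

Put $L'=L+2\ln(n+1)$, and apply Bernstein's inequality to each interval and each $i$. With probability at least $1-2Ne^{-L}=1-\theta/8$, every sample fraction is within $\sqrt{6rL'/n}+L'/n$ of the interval's length. Any interval of length at most $2r$ lies between two such intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/n$. Hence

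$$\big|(\hat\Phi_i^n-\Phi_i)(x)-(\hat\Phi_i^n-\Phi_i)(y)\big|\le\sqrt{\frac{6rL'}n}+\frac{L'+2}n\le\frac{CLM^{-1/8}}{\sqrt n}\tag{9}$$

whenever $\Phi_i(x)$ and $\Phi_i(y)$ are within $r$ of $\delta_i$.

We now work on the intersection of (8), (9) and the almost sure event of Lemma 1.

*Step 2: reduction to $|c|_v$.* Let $z$ be feasible for (Relaxed), and put $y_i=\min\{-f_i(z),q_i\}$. By (3) and $c_i\ge0$,

$$\min\{\hat Q_i^M(\delta_i-\varepsilon),\hat Q_i^n(\delta_i)\}\le y_i\le q_i\le\hat Q_i^M(\delta_i+\varepsilon).$$

By (8), both $\Phi_i(y_i)$ and $\Phi_i(q_i)$ are within $2\varepsilon+1/M\le r$ of $\delta_i$.

Write $\Phi(y)$ for the vector with entries $\Phi_i(y_i)$. Each $q_i$ is a sampled value, so Lemma 1 gives $J=V(\Phi(q))$. Since $y_i\le-f_i(z)$, we also have $f_0(z)\ge V(\Phi(y))$. With $d=\Phi(q)-\Phi(y)\in[0,2r]^N$,

$$J-f_0(z)\le\lambda^\top d+2\Omega(r)\le\|\lambda\|_1v^\top d+2r\epsilon_v+2\Omega(r).\tag{10}$$

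By Lemma 1, $\hat\Phi_i^n(q_i)\le\delta_i+c_i/\sqrt n+1/n$. Combining this with the last constraint of (Relaxed) and with (9),

$$v^\top d\le\big(|c|_v+CLM^{-1/8}\big)/\sqrt n.\tag{11}$$

If $\lambda=0$, then (10) already proves (6). Assume from now on that $\lambda\ne0$.

*Step 3: a feasible point of (4).* Hold the pilot batch fixed, so that probabilities refer to $Z$ alone. Let $v^*=\lambda/\|\lambda\|_1$ and $\epsilon'=\|v-v^*\|_1=\epsilon_v/\|\lambda\|_1$.

Fix $\gamma>\Gamma$. By (2), there is $b\in\mathbb R^N$ such that, with $b_0=(\gamma-\lambda^\top b)/\|\lambda\|_1$,

$$\mathbb P\{Z\le b,\ -v^{*\top}Z\le b_0\}\ge1-\beta-\nu>1/2.$$

Since $Z$ is symmetric, $b_0,\dots,b_N\ge0$.

Let $\rho=\sqrt{L/2}$, so that $\mathbb P\{\|Z\|_\infty>\rho\}\le2Ne^{-L}\le\nu$. Set $c_i'=\min\{b_i,\rho\}$ for $i\ge1$, and $c_0'=b_0+\rho\epsilon'$. Then

$$\mathbb P\{F_{c'}(Z)>0\}\le\beta+2\nu\le1/2,\qquad|c'|_v\le\gamma/\|\lambda\|_1+2\rho\epsilon'.$$

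By (8), Lemma 5a) and $\tau(\nu)\le\tau(\theta/4)$, we have $\mathcal E_2(c'')\le e^\zeta\,\mathbb E\psi_{c''}(Z)$ for every $c''$, where

$$\zeta=\nu+2\alpha^2\tau(\theta/4)+4\alpha^3/\sqrt n\le\nu+C\sqrt L\,M^{-1/8}.$$

Define

$$\eta_1=\zeta+\ln\frac{\beta+2\nu}{\beta-3\nu},\qquad\eta_2=\frac1\alpha\Big(\zeta+\ln\frac{N+1}{\nu^2}\Big),\qquad c''=c'+(\eta_1+\eta_2)\mathbf 1.$$

Each of $Z_0,\dots,Z_N$ has variance at most $1/4$. Hence $F_{c'}(Z)$ is a $\frac12$-Lipschitz function of a standard Gaussian vector, and Lemma 3 gives

$$\mathbb P\{F_{c'}(Z)>\eta_1\}\le(\beta-3\nu)e^{-\zeta}.$$

Outside this event, $\psi_{c''}(Z)\le(N+1)\nu^{-1}e^{-\alpha\eta_2}=\nu e^{-\zeta}$. Since $\psi_{c''}\le1$ everywhere, $\mathcal E_2(c'')\le\beta-2\nu$. So $c''$ is feasible for (4).

*Step 4: conclusion.* We have $\eta_1\le\zeta+20\nu/\beta$, $\eta_2\le\zeta+2L/\alpha$, and $|c''|_v=|c'|_v+2(\eta_1+\eta_2)$. The chosen $c$ solves (4) to within $1/\sqrt n$. Letting $\gamma\downarrow\Gamma$,

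$$|c|_v\le\Gamma/\|\lambda\|_1+2\rho\epsilon'+C\big(\nu/\beta+LM^{-1/8}\big).$$

Insert this into (11) and (10), use $2\rho/\sqrt n\le r$, and take the supremum over $z$. ∎

### 5) Proof of Corollary 1

By Lemmas 1 and 2, at each of the $N+1$ points $p$ used in (5), we have $\hat V(p)=V(p+O_{\mathbb P}(m^{-1/2}))$. Consequently,

$$\|\hat\lambda-\lambda\|_1=O_{\mathbb P}\big(m^{-1/4}+m^{1/4}\Omega(2m^{-1/4})\big)=o_{\mathbb P}(1).$$

The same bound holds for $\epsilon_v$, which is zero when $\lambda=0$.

For fixed $\theta$, we have $r=O(M^{-1/2})$ and $n/M\to1$. Thus the last two terms of (6) are $o_{\mathbb P}(M^{-1/2})$. Since $\theta$ is arbitrary, the first claim follows.

For the second claim, take $\theta=\nu$. Then $L=O(\ln\ln M)$, $\epsilon_v=O_{\mathbb P}(m^{-1/4})$ and $\Omega(r)=O(L/M)$. Every term of (6) other than $\Gamma/\sqrt n$ is therefore $o_{\mathbb P}(M^{-1/2})$. ∎

### 6) Proof of Theorem 3

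Fix $R$ for now. All error terms below are uniform over $\|h\|_2\le R$ and over rules. Let

$$\Lambda(x)=\ln\mathbb Ee^{x^\top X}=\tfrac12x^\top\Sigma x+O(\|x\|_2^3).$$

The density of $\mathbb P_{h,M}$ is

$$\exp\big(h^\top X/\sqrt M-\Lambda(h/\sqrt M)\big)=1+h^\top X/\sqrt M+O(1/M).$$

*Step 1: the perturbation shifts the thresholds.* Let $H_i(u)=\mathbb P_{h,M}\{\Phi_i(g_i(\boldsymbol w))\le u\}$. On $[0,1]$, this function is continuous and strictly increasing, with difference quotients $1+O(M^{-1/2})$. Also,

$$H_i(\delta_i)=\delta_i+(\Sigma h)_i/\sqrt M+O(1/M).$$

Under $\mathbb P_{h,M}$, constraint $i$ reads $H_i(\Phi_i(-f_i(z)))\ge\delta_i$. The perturbed program is thus the original program with thresholds

$$\delta^h=\big(H_i^{-1}(\delta_i)\big)_i=\delta-\Sigma h/\sqrt M+O(1/M).$$

Its optimal value is $V(\delta^h)$.

*Step 2: a successful decision locates $\Sigma h$.* Choose $\gamma'\in(\gamma,\Gamma)$ and $\eta>0$ with $\gamma+\eta\|\lambda\|_1<\gamma'$. Let $K=1+\sup_{\|h\|_2\le R}\|\Sigma h\|_\infty$. For the decision $\hat z$, define

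$$u_i=\min\{\Phi_i(-f_i(\hat z)),\ \delta_i+K/\sqrt M\},\qquad\xi=\sqrt M\,(u-\delta)+\eta\mathbf 1.$$

The statistic $\xi$ does not involve $h$.

Suppose $\hat z$ is feasible and at most $\gamma/\sqrt M$ suboptimal under $\mathbb P_{h,M}$. For large $M$, we then have $u\ge\delta^h$ and

$$V(u)\le f_0(\hat z)\le V(\delta^h)+\gamma/\sqrt M.$$

Both $u$ and $\delta^h$ lie within $O(M^{-1/2})$ of $\delta$. Assumption 2 gives $\sqrt M\,\lambda^\top(u-\delta^h)\le\gamma+o(1)$. For large $M$, success therefore implies

$$\xi+\Sigma h\in D:=\{y\ge0:\lambda^\top y\le\gamma'\}.\tag{12}$$

*Step 3: averaging over $h$.* Let $\mu=\mathcal N(0,a^2I)$, and define

$$\ell(h,x)=e^{h^\top x-h^\top\Sigma h/2},\qquad\Psi(x)=\int\ell(h,x)\,\mu(dh).$$

The function $\Psi$ is continuous, and $\mathbb E\Psi(Z)=1$. Under the probability measure $\ell(h,x)\mu(dh)/\Psi(x)$, the vector $\Sigma h$ is Gaussian with covariance

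$$\Sigma_a=\Sigma(\Sigma+a^{-2}I)^{-1}\Sigma.$$

This matrix has the same range as $\Sigma$, and tends to $\Sigma$ as $a\to\infty$. Hence the total variation distance $\epsilon_a$ between $\mathcal N(0,\Sigma_a)$ and $\mathcal N(0,\Sigma)$ tends to zero. By (2) and the symmetry of $Z$, for all $\xi$ and $x$,

$$\int\mathbb I\{\xi+\Sigma h\in D\}\,\ell(h,x)\,\mu(dh)\le\big(G(\gamma')+\epsilon_a\big)\Psi(x).\tag{13}$$

Let $S'$ be $M^{-1/2}$ times the sum of the $M$ sampled values of $X$. The likelihood ratio of the sample is $(1+o(1))\,\ell(h,S')$. Under $\mathbb P_{h,M}$, the second moment of $\|S'\|_2$ is bounded by a constant $C_R$ independent of $h$ and $M$.

For $B>0$, split the success event according to whether $\|S'\|_2\le B$. Integrate over $\|h\|_2\le R$, and use (12), (13) and Markov's inequality. With the expectation taken under the unperturbed law,

$$\mu\{\|h\|_2\le R\}\inf_{\|h\|_2\le R}\Pi_M(h,\gamma)\le(1+o(1))\big(G(\gamma')+\epsilon_a\big)\,\mathbb E\big[\Psi(S')\,\mathbb I\{\|S'\|_2\le B\}\big]+\frac{C_R}{B^2}.$$

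The function inside the expectation is bounded and upper semicontinuous. By the central limit theorem, the expectation has limit superior at most $\mathbb E\Psi(Z)=1$. Letting $M\to\infty$ and then $B\to\infty$,

$$\limsup_{M\to\infty}\ \inf_{\|h\|_2\le R}\Pi_M(h,\gamma)\le\frac{G(\gamma')+\epsilon_a}{\mu\{\|h\|_2\le R\}}.$$

Since $\gamma'<\Gamma$, we have $G(\gamma')<1-\beta$. Choosing first $a$ and then $R$ large proves a).

*Step 4: attainment.* Choose $\gamma''$ strictly between $\Gamma+C\|\lambda\|_1\nu/\beta$ and $\gamma$. By Corollary 1, the event $J-\kappa\le\gamma''/\sqrt M$ fails with vanishing probability under the unperturbed law.

The likelihood ratio has second moment

$$\exp\big(M\Lambda(2h/\sqrt M)-2M\Lambda(h/\sqrt M)\big),$$

which is bounded uniformly in $M$ and $\|h\|_2\le R$. By the Cauchy–Schwarz inequality, the failure probability also vanishes under $\mathbb P_{h,M}$, uniformly in $h$. Theorem 1, applied to $\mathbb P_{h,M}$, now gives b). ∎
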